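# Multi-source Matrix Completion with Less Overlap than Rank: Near-Minimax Rates for Every Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-source matrix integration recovers a positive semi-definite matrix from noisy principal sub-matrices by aligning their embeddings on shared entities. Available guarantees require overlaps at least as large as the rank. For the random block model of Zhou, Cai and Lu, we characterize the minimax error for every spectrum, up to logarithmic factors in the error and in the overlap. Suppose that each source has about $k$ entities and shares about $d$ of them with all other sources together. What $d$ must exceed is the multiplicity of the eigenvalues at relative resolution $\sqrt{d/k}$, which can be far smaller than the rank. One semidefinite program attains the bound for all spectra without knowing the spectrum or the rank. Its guarantee holds for every fixed matrix with delocalized eigenvectors, with no condition on the rank, eigengaps, condition number or signal-to-noise ratio. Most pairs of sources may be disjoint. The lower bound covers all ranks up to a constant fraction of the number of observed entities.

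**Keywords:** Block-wise missing data, matrix completion, minimax rate, orthogonal Procrustes problem, semidefinite programming.

## 1 Introduction

Matrix completion problems that arise from data integration have their observed entries arranged in blocks. For example, each hospital or corpus supplies a pointwise mutual information matrix for its own vocabulary, and one wants embeddings for the union of the vocabularies. Zhou, Cai and Lu (2021) model this by $m$ sources, each of which samples $N$ entities with probability $p$ and observes the corresponding noisy sub-matrix of a rank-$r$ matrix. A source determines its embeddings only up to an orthogonal transformation, so the sources have to be aligned.

Existing methods fall into two groups. The first aligns two blocks at a time. It includes the sequential method of Bishop and Yu (2014), structured matrix completion (Cai et al., 2016), BONMI (Zhou et al., 2021) and chain-linked integration (Zheng and Tang, 2024). Each alignment needs an overlap of rank $r$, which leads to the condition $p\gtrsim\sqrt{r\log N/N}$ for BONMI. The second group aligns all sources jointly (Chaudhury et al., 2015; Zheng et al., 2026). These methods use the overlaps more fully, but their objectives still leave the transformation of a source undetermined if it shares fewer than $r$ entities.

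Shared entities are expensive, since they come from dictionaries or manual mapping. Moreover, real matrices have slowly decaying spectra and no definite rank. We therefore ask how accurately a matrix with a given spectrum can be recovered from a given amount of overlap.

We propose **BA**nded **S**ynchronization for **M**atrix **I**ntegration (BASMI). Because the sources sample one population, their relative rotations are nearly banded when the coordinates are sorted by eigenvalue. BASMI imposes this structure in a semidefinite relaxation of the Procrustes problem. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the normalized eigenvalues, $k=Np$ and $d=mNp^2$. Up to logarithmic factors in the risk and in $d$, we show that the minimax squared error per entity is

$$
\sum_{a>d}\lambda_a\min\Big\{1,\ \frac{d/k}{(1-\lambda_a/\lambda_{a-d})^2}\Big\}+\sum_a\min\Big\{\lambda_a,\ \frac{\sigma^2}{k\lambda_a}\Big\},
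$$

and that BASMI attains it. The first sum is the cost of limited overlap, and the second is the cost of noise with variance $\sigma^2$.

Several ideas have precedents. The relaxation without the band constraint, and the form of its stability argument, are due to Chaudhury et al. (2015). Functional maps combine a few landmarks with nearly diagonal maps between eigenbases (Ovsjanikov et al., 2012). Hoshen and Wolf (2018) initialize word translation by matching principal axes. Alignment from few pairs has been studied empirically (Artetxe et al., 2017; Roschmann et al., 2026), and Syrota et al. (2026) study identifiability and consistency without pairs. Bun et al. (2018) compute asymptotic overlaps between sample eigenvectors. Our proofs use a smoothed form of the relative rank of Jirak and Wahl (2023), the secular equation of Benaych-Georges and Nadakuditi (2011), masked covariance concentration (Chen et al., 2012), and integration by parts along a group as in Wahl (2021).

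The paper makes three contributions. The first is a polynomial-time estimator that adapts to every spectrum and pools the overlaps of many sources. The second is a perturbation bound showing, without eigengaps, that a noisy spectral embedding is close to a banded rotation of the truth. The third is a lower bound for each fixed spectrum.

Section 2 describes the model and the method, Section 3 states the results, and Section 4 discusses their limits. The proofs are in the supplement.

## 2 Methodology

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. The matrix $A_{S}$ consists of the rows of $A$ in $S$, and $A_{S,I}$ also restricts the columns to $I$. Constants $c,C$ and those hidden in $\lesssim$ are absolute unless stated otherwise.

For matrices with the same number of rows, let $\operatorname{dist}(A,B)=\min_O\|AO-B\|_F$, where $O$ is orthogonal and zero columns are appended if needed. Its square is $\|A\|_F^2+\|B\|_F^2-2\|A^\top B\|_*$. It satisfies the triangle inequality and depends only on $AA^\top$ and $BB^\top$.

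### 2.2 Model

Let $N\ge3$ and let $W^*\in\mathbb R^{N\times N}$ be positive semi-definite of rank $r\le N$. We normalize its eigendecomposition as

$$
W^*=Z\Lambda Z^\top,\qquad Z^\top Z=NI_r,\qquad \Lambda=\operatorname{diag}(\lambda_1\ge\dots\ge\lambda_r>0).
$$

The embeddings are the rows $x_i$ of $X=Z\Lambda^{1/2}$, and $z_i$ denotes row $i$ of $Z$. Each entity enters each of $\mathcal V_1,\dots,\mathcal V_m$ independently with probability $p$. We observe these sets and

$$
W^s=X_{\mathcal V_s}X_{\mathcal V_s}^\top+E^s,\qquad s\in[m].
$$

Put $\mathcal V=\bigcup_s\mathcal V_s$, $n=|\mathcal V|$, $k=Np$ and $d=mNp^2$.

**Assumption 1 (Delocalization).** $\max_{i,a}Z(i,a)^2\le\mu$.

Haar-distributed eigenvectors, which Zhou et al. (2021) use in their simulations, satisfy this with $\mu=C\log N$ outside an event of probability $N^{-20}$.

**Assumption 2 (Sampling).** We have $m\ge2$, $mp\le1$ and $d\ge K$, where $K=C_0\mu\log N$ and $C_0$ is a sufficiently large constant.

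The number of entities that a source shares with the others is then of order $d$. The expected overlap $d/m$ of two given sources may tend to zero. Our loss is

$$
\mathcal L(\widehat X)=\frac{1}{mk}\operatorname{dist}^2(\widehat X,X_{\mathcal V}).
$$

The zero estimator has risk of order $\operatorname{tr}\Lambda$. The loss also controls the completed matrix: if $\epsilon=\operatorname{dist}(\widehat X,X_{\mathcal V})$, then $\|\widehat X\widehat X^\top-X_{\mathcal V}X_{\mathcal V}^\top\|_*\le\epsilon(2\|X_{\mathcal V}\|_F+\epsilon)$.

### 2.3 The Noiseless Case

Consider two noiseless sources, and diagonalize $S_s=X_{\mathcal V_s}^\top X_{\mathcal V_s}/k=O_s\widehat\Lambda_sO_s^\top$. Source $s$ knows $\widehat X_s=X_{\mathcal V_s}O_s$. The cross block of $W^*$ is $\widehat X_1G\widehat X_2^\top$ with $G=O_1^\top O_2$. Since $\widehat\Lambda_1G-G\widehat\Lambda_2=O_1^\top(S_1-S_2)O_2$,

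$$
\mathbb E\sum_{a,b}(\widehat\lambda_{1a}-\widehat\lambda_{2b})^2G(a,b)^2=\mathbb E\|S_1-S_2\|_F^2\le\frac{2\mu(\operatorname{tr}\Lambda)^2}{k}.
$$

Thus $G$ has little mass between well-separated eigenvalues. This information comes from all entities of a source, including those that it does not share. The overlap only has to determine $G$ near its diagonal. The identity is too weak to give the optimal rate, but it suggests the algorithm.

### 2.4 BASMI Algorithm

**Algorithm 1 (BASMI).** The input consists of the $W^s$ and $\mathcal V_s$, a bandwidth $w$ and a noise level $\nu$.

*Step I: Local embedding.* Keep the eigenvalues of $W^s$ that exceed $2k\nu$, in decreasing order, and multiply their unit eigenvectors by their square roots. Append zero columns so that all sources have the same number $q$ of columns. Call the rows $\widehat x_{si}$.

*Step II: Banded alignment.* Over matrices $G=(G_{st})_{s,t\in[m]}$ with $q\times q$ blocks, solve

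$$
\max\sum_{s<t}\sum_{i\in\mathcal V_s\cap\mathcal V_t}\widehat x_{si}^\top G_{st}\widehat x_{ti}
\quad\text{subject to}\quad G\succeq0,\quad G_{ss}=I_q,\quad G_{st}(a,b)=0\ \text{ if }|a-b|\ge w. \tag{1}
$$

Factor a solution as $G_{st}=C_s^\top C_t$.

*Step III: Completion.* For $i\in\mathcal V$, set $\widehat x_i=C_s\widehat x_{si}$, where $s$ is the first source containing $i$. Output the matrix $\widehat X$ with these rows, and $\widehat W=\widehat X\widehat X^\top$.

**Remark 1 (Computational complexity).** Program (1) has a bounded feasible set with the positive definite point $G=I$, so it can be solved to any prescribed accuracy in polynomial time. The proof shows that an error $\epsilon$ in its objective adds $O(\epsilon/(md))$ to the loss bound. If $r$ is known, replacing $\widehat X$ by its best rank-$r$ approximation multiplies the loss by at most four.

## 3 Theoretical Analysis

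**Assumption 3 (Noise).** The matrices $E^s$ are symmetric. Given the index sets, their entries on and above the diagonal are independent $N(0,\sigma_s^2)$ variables, with $\sigma_s\le\sigma$.

For integers $1\le h<a\le r$, let $\gamma_a(h)=1-\lambda_a/\lambda_{a-h}$. Define

$$
\Psi(h)=\sum_{h<a\le r}\lambda_a\min\Big\{1,\frac{h}{k\gamma_a(h)^2}\Big\},\qquad
\Omega=\sum_{a\le r}\min\Big\{\lambda_a,\frac{\sigma^2}{k\lambda_a}\Big\},
$$

where the first minimum equals one if $\gamma_a(h)=0$. Put $h_0=\lfloor d/K\rfloor$ and $h_1=\lceil16d\rceil$.

**Theorem 1.** *Under Assumptions 1–3, run BASMI with $w=2h_0$ and $\nu=C_1\sigma/\sqrt k$, where $C_1\ge1$ is a sufficiently large constant. There is an event $\mathcal E$ of probability at least $1-N^{-10}$ such that*

$$
\mathbb E\big[\mathcal L(\widehat X)\mathbf 1_{\mathcal E}\big]\lesssim\mu\log^3N\cdot\Psi(h_0)+\Omega .
$$

For a fixed $\Lambda$ and $\sigma_s=\sigma$, let $\mathfrak R(\Lambda)=\inf_{\widehat X}\sup_Z\mathbb E\,\mathcal L(\widehat X)$. The supremum is over $Z$ satisfying Assumption 1, and the estimator may know $\Lambda$.

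**Theorem 2.** *There are constants $c,C>0$ with the following property. Suppose that Assumptions 2 and 3 hold, $mp\le c$, $r\le cmk$ and $\mu\ge C\log N$. Then, for every $\Lambda$,*

$$
c\{\Psi(h_1)+\Omega\}-N^{-8}\operatorname{tr}\Lambda\ \le\ \mathfrak R(\Lambda)\ \le\ C\{\mu\log^3N\cdot\Psi(h_0)+\Omega\}+N^{-8}\operatorname{tr}\Lambda .
$$

**Remark 2.** Ignore logarithms and recall that $d/k=mp$. An eigenvalue contributes its full mass to $\Psi(d)$ when the $d$ preceding eigenvalues lie within relative distance $\sqrt{mp}$ of it. Otherwise its contribution falls with the inverse square of that distance. For a flat spectrum, $\Psi(h)=(r-h)_+\lambda_1$, so an overlap of order $r$ is necessary. This is the worst case.

**Remark 3.** If $h_0\ge r$, then $\Psi(h_0)=0$ and the rate is $\Omega$, with no logarithmic loss. For $m=2$, this gives squared distance $O(rN\sigma^2/\lambda_r(W^*))$. The spectral norm bound of Zhou et al. (2021) yields this order with additional powers of the rank, coherence and condition number, under weaker conditions on the eigenvectors and the noise distribution.

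We next evaluate the bounds for two families. For $0<\theta\le1$, call a spectrum *$\theta$-dimensional* if $\lambda_1\lesssim\lambda_r$ and, for each $h\le r/4$, we have $\gamma_a(h)\gtrsim(h/r)^{1/\theta}$ for all $a$, with the reverse inequality for a constant fraction of them. Equally spaced eigenvalues in $[1,2]$ have $\theta=1$. The $r=2^L$ numbers $1+\sum_{i\le L}\epsilon_i2^{-i/\theta}$, $\epsilon_i\in\{0,1\}$, give every other $\theta$. Constants in the corollaries may depend on the family.

**Corollary 3.** *In Theorem 2, let the spectrum be $\theta$-dimensional, $\mu\asymp\log N$ and $d\le r/100$. For large $N$,*

$$
\varepsilon\lesssim\frac{\mathfrak R(\Lambda)}{\operatorname{tr}\Lambda}\lesssim\varepsilon\log^{2+4/\theta}N,\qquad
\varepsilon=\min\Big\{1,\ mp\Big(\frac rd\Big)^{2/\theta}+\frac{\sigma^2}{k\lambda_r^2}\Big\}.
$$

*Proof.* The definition gives $\Psi(h)\asymp\operatorname{tr}\Lambda\cdot\min\{1,(h/k)(r/h)^{2/\theta}\}$. Substitute $h_0\asymp d/\log^2N$ and $h_1\asymp d$, and note that $\varepsilon\ge1/N$. ∎

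Within this range, the critical sampling probability is, up to logarithms,

$$
p_*=\Big(\frac{r^2}{m^{2-\theta}N^2}\Big)^{1/(4-\theta)} .
$$

For two sources, the exponent of $r/N$ takes every value in $(1/2,2/3]$. The exponent $1/2$ in the condition of Zhou et al. (2021) is the limit $\theta\to0$.

**Corollary 4.** *Let $\lambda_a=a^{-\beta}$ with $1<\beta<3$, and allow any rank, including $r=N$. Under the conditions of Theorem 1,*

$$
\mathbb E\big[\mathcal L(\widehat X)\mathbf 1_{\mathcal E}\big]\lesssim\mu^2\log^4N\,(kd)^{-(\beta-1)/2}+(\sigma^2/k)^{(\beta-1)/(2\beta)} .
$$

*If Theorem 2 applies and $r\ge10\sqrt{kd}$, then $\mathfrak R(\Lambda)\gtrsim(kd)^{-(\beta-1)/2}$ for large $N$.*

*Proof.* Here $\gamma_a(h)\asymp h/a$. Split the sum $\Psi(h)$ at $a=\sqrt{kh}$ and the sum $\Omega$ at $a=(k/\sigma^2)^{1/(2\beta)}$. ∎

For two sources, a Nyström or Schur complement estimate of the missing block has rank at most the overlap. Truncating this spectrum at rank $d$ costs $d^{1-\beta}$, whereas BASMI does as well, up to logarithms and noise, as truncation at rank $\sqrt{kd}$.

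## 4 Discussion

### 4.1 The Role of Delocalization

Assumption 1 cannot be replaced by the usual bound on the row norms of $Z$. Let the columns have disjoint supports of size $N/r$ and entries $\pm\sqrt r$ with independent signs. The usual coherence is one. With two sources, a column whose support misses the overlap can be negated on the second source without changing the data or the prior. If the overlap is at most $r/2$, this applies to half of the columns, whatever the spectrum.

### 4.2 Conclusion

The overlap needed for block-wise completion is governed by the clustering of the eigenvalues, and one convex program adapts to it. Our two bounds differ by logarithmic factors, both as a multiplier and in the argument of $\Psi$. The latter matters for spectra with multiplicities between $h_0$ and $h_1$. The lower bound does not cover ranks above $cmk$. The results concern average error, Gaussian noise and $mp\le1$, and they rely on the sources sampling a common population. We report no numerical experiments.

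---

# Technical Supplementary Material

We use the following standard results.

* **(T1) Matrix Bernstein** (Tropp, 2012). For independent centered symmetric $D\times D$ matrices with $\|Q_i\|\le b$ and $\|\sum\mathbb EQ_i^2\|\le v$, we have $\mathbb P(\|\sum Q_i\|\ge t)\le2D\exp\{-t^2/(2v+2bt/3)\}$.
* **(T2) Gaussian concentration.** An $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$. It deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2L^2)}$.
* **(T3) Talagrand's comparison and Chevet's inequality** (Vershynin, 2018, Sections 8.6–8.7). A centered process on a subset $T$ of Euclidean space, with increments of sub-Gaussian norm at most $L\|x-y\|$, has expected supremum $\lesssim L\,\mathbb E\sup_{x\in T}\langle g,x\rangle$ for a standard Gaussian $g$. For a standard Gaussian matrix $G$, $\mathbb E\|P^\top GP\|\lesssim\|P\|\|P\|_F$.
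* **(T4) Gaussian matrices.** The singular values of an $a\times b$ standard Gaussian matrix, $a\ge b$, lie in $\sqrt a\pm(\sqrt b+t)$ with probability at least $1-2e^{-t^2/2}$. If $a\ge2b$ and $a$ is large, $\sqrt a/\sigma_{\min}$ has bounded moments of any fixed order (Chen and Dongarra, 2005).

"With high probability" means outside an event of probability $N^{-20}$, once $C_0$ is large enough. Assumption 2 gives $K\le d\le k\le N$ and $m\le N$. We intersect $O(N^3)$ such events.

## S.1 Proof of Theorem 1

### S.1.1 Characterization of the Local Embeddings

For $\tau>0$, define the smoothed relative rank

$$
\rho(\tau)=\sum_{b\le r}\frac{\lambda_b}{|\lambda_b-\tau|+\tau/k}.
$$

It is at least one when $\tau\le\lambda_1$. A *cut* is an index $1\le j<r$ together with a level $\tau_j\in[\lambda_{j+1},\lambda_j]$. It separates $j$ from $j+1$. A set of cuts divides $[r]$ into intervals, which we call *bands*.

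**Lemma S.1.** *Let $1\le h\le k/K$.*

*(a) There is a set of cuts whose bands have length at most $2h$ and for which $\sum_j\tau_j\min\{h,\rho(\tau_j)^2/k\}\lesssim\log^2N\cdot\Psi(h)$.*

*(b) $\sum_{a>k/K}\lambda_a\lesssim K\Psi(h)$.*

Let $R$ be the largest $a\le\min(r,k/K)$ with $\lambda_a\ge20\nu$, or zero if there is none. Take the cuts of Lemma S.1 for $h=h_0$ and keep those with $j<R$. They divide $[R]$ into bands of length at most $w$. Set

$$
\mathcal B=\sum_{a>R}\lambda_a+\nu^2\sum_{a\le R}\lambda_a^{-1}+K\sum_j\tau_j\min\{h_0,\rho(\tau_j)^2/k\}.
$$

The middle term and the eigenvalues below $20\nu$ contribute $O(\Omega)$. Hence Lemma S.1 gives

$$
\mathcal B\lesssim\Omega+\mu\log^3N\cdot\Psi(h_0).\tag{S.1}
$$

Let $\bar x_i$ consist of the first $R$ coordinates of $x_i$, padded with zeros.

**Proposition S.2.** *For each $s$, there is an event $\mathcal E_s$ of probability at least $1-N^{-12}$ on which Step I keeps at least $R$ columns. On this event there is an orthogonal $O_s$, block diagonal on the bands and equal to the identity beyond $R$, such that the vectors $\delta_{si}=O_s^\top\widehat x_{si}-\bar x_i$ satisfy*

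$$
\mathbb E\Big[\mathbf 1_{\mathcal E_s}\sum_{i\in\mathcal V_s}\|\delta_{si}\|^2\Big]\lesssim k\mathcal B .
$$

*The event and the norms $\|\delta_{si}\|$ depend only on source $s$.*

Both results are proved in Section S.3. The cuts enter only the analysis, which is why the algorithm need not know the spectrum.

### S.1.2 Information in the Overlap

Let $M(a,b)=\mathbf 1\{|a-b|<3w\}$ for $a,b\le R$, and let $D_i=\operatorname{diag}(Z(i,1),\dots,Z(i,R))$. If entity $i$ lies in exactly two sources $s,t$, put

$$
Q_i=(\mathbf e_s-\mathbf e_t)(\mathbf e_s-\mathbf e_t)^\top\otimes D_iMD_i ,
$$

and otherwise put $Q_i=0$. These matrices are independent, and $\|Q_i\|\le12\mu w$. A given pair occurs with probability $\pi=p^2(1-p)^{m-2}\ge p^2/3$. Since $Z^\top Z=NI$,

$$
\sum_i\mathbb EQ_i=N\pi(mI-\mathbf 1\mathbf 1^\top)\otimes I_R,\qquad
\sum_i(D_iMD_i)^2\preceq\mu\sum_iD_iM^2D_i=\mu N\operatorname{diag}(M^2)\preceq6\mu wNI .
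$$

Thus $\|\sum_i\mathbb EQ_i^2\|\le12\mu w\,mN\pi$. Also $mN\pi/(\mu w)\ge C_0\log N/6$. By (T1), with high probability $\sum_iQ_i$ is within $mN\pi/2$ of its mean. Every $Q_i$ vanishes on $\mathbf 1\otimes\mathbb R^R$, so

$$
\sum_iQ_i\succeq\frac{Np^2}{6}(mI-\mathbf 1\mathbf 1^\top)\otimes I_R.\tag{S.2}
$$

Let $\mathcal E$ be the intersection of this event with all the $\mathcal E_s$.

### S.1.3 Completion Error

Work on $\mathcal E$. Put $T_s=C_sO_s$, which has orthonormal columns, and

$$
\mathcal D=\sum_{s\ne t}\sum_{i\in\mathcal V_s\cap\mathcal V_t}\|\delta_{si}\|^2 .
$$

Program (1) minimizes $\sum_{s<t}\sum_{i\in\mathcal V_s\cap\mathcal V_t}\|C_s\widehat x_{si}-C_t\widehat x_{ti}\|^2$. The choice $C_s=O_s^\top$ is feasible and has value at most $2\mathcal D$. Since $C_s\widehat x_{si}=T_s(\bar x_i+\delta_{si})$, the solution satisfies

$$
\sum_{s<t}\sum_{i\in\mathcal V_s\cap\mathcal V_t}\|(T_s-T_t)\bar x_i\|^2\le8\mathcal D.\tag{S.3}
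$$

Let $P_s$ be the first $R$ columns of $T_s$, with column $a$ multiplied by $\sqrt{\lambda_a}$. The block matrix $(P_s^\top P_t)$ is positive semi-definite. Its blocks vanish at $|a-b|\ge3w$, because $T_s^\top T_t=O_s^\top G_{st}O_t$. Its inner product with a nonzero $Q_i$ is therefore exactly $\|(T_s-T_t)\bar x_i\|^2$. Pairing it with (S.2) and using (S.3) gives

$$
\sum_{s<t}\|P_s-P_t\|_F^2\le\frac{48\mathcal D}{Np^2}.
$$

Hence some $t$ has $\sum_s\|P_s-P_t\|_F^2\le96\mathcal D/d$. The event $\mathcal E_s$ includes $\|Z_{\mathcal V_s,[R]}\|^2\le2k$; see (S.10). It follows that

$$
\sum_{i\in\mathcal V}\|\widehat x_i-T_t\bar x_i\|^2\le2\sum_s\sum_{i\in\mathcal V_s}\|\delta_{si}\|^2+\frac{384\,\mathcal D}{mp}.
$$

The other index sets are independent of source $s$, so Proposition S.2 gives $\mathbb E[\mathcal D\mathbf 1_{\mathcal E}]\lesssim mp\cdot mk\mathcal B$. The columns of $X_{\mathcal V}$ beyond $R$ have expected squared norm at most $mk\sum_{a>R}\lambda_a$. Therefore $\mathbb E[\mathcal L(\widehat X)\mathbf 1_{\mathcal E}]\lesssim\mathcal B$, and (S.1) finishes the proof. ∎

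## S.2 Proof of Theorem 2

For the upper bound, replace $\widehat X$ by zero when $\|\widehat X\|_F>2\sqrt{N\operatorname{tr}\Lambda}$. This never increases the loss and bounds it by $9N\operatorname{tr}\Lambda$. Now apply Theorem 1.

### S.2.1 Reduction to a Bayes Risk

Let $A_s$ be the set of entities that lie only in source $s$. By Chernoff's bound, with probability at least $1/2$, all $s$ satisfy

$$
|A_s|\ge k/2,\qquad|\mathcal V_s|\le2k,\qquad|\mathcal V_s\setminus A_s|\le2d .
$$

Fix such sets. For small $c$, we have $r\le n\le2cN$ and $h_1\le k/8$.

Give $Z/\sqrt N$ the Haar distribution, so that $Z=\sqrt N\,G(G^\top G)^{-1/2}$ for a standard Gaussian $G$. With $S=Z_{\mathcal V}^\top Z_{\mathcal V}$, the density of $Z_{\mathcal V}$ is proportional to

$$
\det(I-S/N)^\alpha\,\mathbf 1\{S\prec NI\},\qquad\alpha=(N-n-r-1)/2\tag{S.4}
$$

(Eaton, 1989, Chapter 7). This density is continuously differentiable and compactly supported.

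Reveal the rows of $X$ in $\mathcal R=\mathcal V\setminus\bigcup_{s\le m/2}A_s$. Since $|\mathcal R|\ge mk/4$ and $r\le cmk$, (T4) gives $S\preceq CZ_{\mathcal R}^\top Z_{\mathcal R}$ with high probability. Assumption 1 also holds with high probability.

Take any estimator $\widehat X$, padded to at least $r$ columns. Among matrices with orthonormal rows, let $O$ minimize $\epsilon=\|\widehat X-X_{\mathcal V}O\|_F$ and let $O'$ minimize $\|\widehat X_{\mathcal R}-X_{\mathcal R}O'\|_F$. Then $\|X_{\mathcal R}(O-O')\|_F\le2\epsilon$. On the event above, it follows that $\|\widehat XO'^\top-X_{\mathcal V}\|_F\lesssim\epsilon$.

Let $\widetilde X$ be the projection of $\widehat XO'^\top$ on the Frobenius ball of radius $\sqrt{N\operatorname{tr}\Lambda}$, which contains $X_{\mathcal V}$. The exceptional events cost at most $N^{-8}\operatorname{tr}\Lambda$. It therefore suffices to show that every bounded function $\widetilde X$ of the data and $X_{\mathcal R}$ satisfies, for each $A=A_s$ with $s\le m/2$,

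$$
\mathbb E\|\widetilde X_A-X_A\|_F^2\gtrsim k\max\{\Psi(h_1),\Omega\}.\tag{S.5}
$$

### S.2.2 The Cost of Limited Overlap

Write $h=h_1$ and $\Theta=\Lambda^{-1}$. Fix $h<a\le r$ and put $\gamma=\gamma_a(h)$.

*Choice of coordinates.* Let $\vartheta_1\le\dots\le\vartheta_h=1/\lambda_a$ be the diagonal entries of $\Theta$ on $\{a-h+1,\dots,a\}$, with partial sums $\Sigma_t$. Some $t>h/2$ satisfies

$$
\Sigma_t^2/\vartheta_t^3\ge h^2\lambda_a/216.\tag{S.6}
$$

Otherwise $\Sigma_t^{1/3}-\Sigma_{t-1}^{1/3}\ge\vartheta_t/(3\Sigma_t^{2/3})>2(\vartheta_h/h^2)^{1/3}$ for all $t>h/2$, and summing contradicts $\Sigma_h\le h\vartheta_h$. Let $I$ consist of the first $t$ indices of the block.

*Motions that preserve the data.* Let $P$ project onto the vectors supported on $I$ that are orthogonal to $z_i$ for all $i\in\mathcal V_s\setminus A$. Its rank $f$ is at least $t-2d\ge3t/4$. For an orthonormal basis $(v_\ell)$ of its range, let $B$ run over the matrices $v_\ell v_{\ell'}^\top-v_{\ell'}v_\ell^\top$ with $\ell<\ell'$. Direct expansion gives

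$$
\sum_BB^\top B=(f-1)P,\qquad-\sum_BB\Theta B=\operatorname{tr}(P\Theta)P-P\Theta P=:J_1,\qquad\sum_B\langle V,B\rangle B=P(V-V^\top)P
$$

for every $r\times r$ matrix $V$.

Condition on the rows in $\mathcal V\setminus A$ and on the noise. The flow $Z_A\mapsto Z_Ae^{uB\Theta}$ preserves $Z_A\Lambda Z_A^\top$ because $B$ is skew. It preserves $Z_A\Lambda z_i$ for $i\in\mathcal V_s\setminus A$ because $Bz_i=0$. Hence it preserves $\widetilde X$. It also preserves Lebesgue measure, since $\operatorname{tr}(B\Theta)=0$.

Put $S_A=Z_A^\top Z_A$, $M=(I-S/N)^{-1}$ and $T=S_AM$. The logarithmic derivative of (S.4) along the flow is $-(2\alpha/N)\langle T\Theta,B\rangle$. The integral of $\langle X_A-\widetilde X_A,Z_AB\Theta^{1/2}\rangle$ times the density is unchanged when the integrand is composed with the flow. Differentiating at $u=0$ and summing over $B$ gives

$$
\mathbb E\sum_B\|Z_AB\Theta^{1/2}\|_F^2=\mathbb E\big\langle X_A-\widetilde X_A,\ Z_A(J_1+J_2)\Theta^{1/2}\big\rangle,\qquad
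J_2=\frac{2\alpha}NP(T\Theta-\Theta T^\top)P.\tag{S.7}
$$

The left side is at least $\mathbb E[\sigma_{\min}^2(Z_{A,I})(f-1)\operatorname{tr}(P\Theta)]$. The law of $Z$ is invariant under rotations of the columns in $I$, so we may replace $\operatorname{tr}(P\Theta)$ by $f\Sigma_t/t$. By (T4), $\mathbb E\sigma_{\min}^2(Z_{A,I})\gtrsim k$. Thus the left side of (S.7) is $\gtrsim kh\Sigma_t$.

*Moments of the right side.* The Gaussian representation and (T4) give, in $L^{16}$,

$$
\big\|Z_{A',I'}^\top Z_{A',I'}-|A'|I\big\|\lesssim\sqrt{|A'||I'|}\quad(|I'|\le|A'|),\qquad\|M\|=N\sigma_{\min}^{-2}(Z_{\mathcal V^c})\lesssim1 .
$$

Let $S_A^\circ=S_A-|A|I$, $c_n=(1-n/N)^{-1}$ and $M^\circ=M-c_nI=c_nM(S-nI)/N$. Applying the first bound to pairs of columns and to $S$ gives, in $L^8$, $\|S_A^\circ\|_F\lesssim r\sqrt k$ and $\|M^\circ\|\lesssim\sqrt{nr}/N$. Now

$$
T-c_n|A|I=S_A^\circ M+|A|M^\circ,\qquad T-T^\top=S_A^\circ M^\circ-M^\circ S_A^\circ .
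$$

Since $kn/N\le2d$, the Frobenius norms of these matrices are $O(r\sqrt k)$ and $O(r\sqrt d)$ in $L^4$. The columns of $Z$ are exchangeable, so for $b\ne b'$,

$$
\mathbb E\,T(b,b')^2\lesssim k,\qquad\mathbb E\{T(b,b')-T(b',b)\}^2\lesssim d .
$$

The entries of $\Theta$ on $I$ are at most $\vartheta_t$ and differ by at most $\gamma\vartheta_t$. Hence

$$
\|J_1\|_F^2\le h^3\vartheta_t^2,\qquad
\|J_2\|_F^2\le2\vartheta_t^2\sum_{b\ne b'\in I}\Big[\gamma^2T(b,b')^2+\{T(b,b')-T(b',b)\}^2\Big].
$$

We always have $\|Z_{A,I}\|^2\le N$, and $\|Z_{A,I}\|^2\le Ck$ outside an event of probability $4e^{-k}$. That event contributes negligibly, by Cauchy–Schwarz, the $L^4$ bounds and $k\ge C_0\log N$. We obtain

$$
\mathbb E\|Z_A(J_1+J_2)\Theta^{1/2}\|_F^2\lesssim k\vartheta_t^3h^2(h+k\gamma^2).
$$

Only the columns in $I$ enter (S.7). Cauchy–Schwarz and (S.6) now give

$$
\mathbb E\|\widetilde X_{A,I}-X_{A,I}\|_F^2\gtrsim\frac{k\Sigma_t^2}{\vartheta_t^3(h+k\gamma^2)}\gtrsim kh\lambda_a\min\Big\{1,\frac h{k\gamma^2}\Big\}.
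$$

Indices $a$ in one residue class modulo $h$ have disjoint blocks. Summing over the best class gives the term $k\Psi(h_1)$ in (S.5).

### S.2.3 The Cost of Noise

Assume $\sigma>0$. Fix $i\in A$ and $a\le r$, and condition on the other rows of $Z_{\mathcal V}$. Put $S_{-i}=NI-\sum_{j\in\mathcal V\setminus\{i\}}z_jz_j^\top$. By (T4) and Markov's inequality, with probability at least $1/2$,

$$
S_{-i}\succeq NI/2,\qquad\sum_{j\in\mathcal V_s\setminus\{i\}}Z(j,a)^2\le8k .
$$

By (S.4), $z_i$ has conditional density proportional to $(1-z^\top S_{-i}^{-1}z)_+^\alpha$. A beta integral shows that its covariance is $S_{-i}/(N-n+1)\preceq2I$, and that its Fisher information matrix is

$$
\frac{\alpha(r+2\alpha)}{\alpha-1}S_{-i}^{-1}\preceq4I .
$$

The prior information for $X(i,a)$ is thus at most $4/\lambda_a$. Only row $i$ of $W^s$ depends on $x_i$, so the expected information in the data is at most $(8k+8)\lambda_a/\sigma^2$.

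The van Trees inequality bounds the Bayes squared error below by the reciprocal of the sum of these two informations (Gill and Levit, 1995). This is $\gtrsim\min\{\lambda_a,\sigma^2/(k\lambda_a)\}$. Summing over $i$ and $a$ completes the proof of (S.5). ∎

## S.3 Details of the Proof of Theorem 1

Implicit constants in this section do not depend on $C_0$.

### S.3.1 Choice of the Cuts

*Proof of Lemma S.1(a).* If $r\le2h$, no cut is needed. Otherwise, by averaging, choose $o\in[h]$ such that the indices $a_\ell=o+\ell h\le r$, $\ell\ge1$, satisfy

$$
h\sum_\ell\lambda_{a_\ell}\min\{1,h/(k\gamma_\ell^2)\}\le\Psi(h),\qquad\gamma_\ell=\gamma_{a_\ell}(h).\tag{S.8}
$$

Let $J_\ell=[\log\lambda_{a_\ell},\log\lambda_{a_\ell}+\gamma_\ell]$. It lies in $[\log\lambda_{a_\ell},\log\lambda_{a_{\ell-1}}]$, where $a_0=o$. Any $u_\ell\in J_\ell$ gives a cut with level $e^{u_\ell}\le3\lambda_{a_\ell}$ and index in $[a_{\ell-1},a_\ell)$. The resulting bands have length at most $2h$.

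Call $\ell$ *crowded* if $\gamma_\ell\le\sqrt{h/k}$. For crowded $\ell$, choose $u_\ell$ arbitrarily. By (S.8), these cuts cost at most $3\Psi(h)$ in total.

Spread mass $h$ uniformly on each $J_\ell$, using a point mass if $\gamma_\ell=0$. Let $\varphi$ be the part of this measure from crowded intervals, and let $f$ be the density of the rest. By (S.8),

$$
f\le\sqrt{hk},\qquad\int e^uf(u)^3du\le3hk\Psi(h),\qquad\int e^u\varphi(du)\le3\Psi(h).\tag{S.9}
$$

Put $\chi(t)=e^t(|e^t-1|+1/k)^{-1}\mathbf 1\{t\ge-\log N\}$. Then $\rho(e^u)\le2+\sum_b\chi(\log\lambda_b-u)$. The kernel $\chi$ is nondecreasing for $t\le0$ and nonincreasing for $t\ge0$. Its integral over any interval of length one is $O(\log N)$. So are $\int e^{-t}\chi(t)dt$ and $\int e^{-t/3}\chi(t)dt$.

Group the indices as $(o+(\ell'-1)h,\,o+\ell'h]\cap[r]$, $\ell'\ge0$, and take $u\in J_\ell$. If $\ell'\le\ell-2$, then $J_{\ell'+1}$ lies between $u$ and the log-eigenvalues of group $\ell'$. If $\ell'\ge\ell+2$, the same is true of $J_{\ell'-1}$. By monotonicity of $\chi$,

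$$
\rho(e^u)\le n_\ell(u)+g_1(u)+g_2(u),\qquad g_1(u)=\int\chi(v-u)f(v)dv,\qquad g_2(u)=\int\chi(v-u)\varphi(dv).
$$

Here $n_\ell$ is $2$ plus the contribution of the three groups with $|\ell'-\ell|\le1$.

For an uncrowded $\ell$, the average of $n_\ell$ on $J_\ell$ is $O(h\log N/\gamma_\ell)$. By Markov's inequality, choose $u_\ell$ where both $n_\ell(u)$ and $e^u\min\{h,(g_1+g_2)^2/k\}$ are at most three times their averages on $J_\ell$. By (S.8), the terms $n_\ell$ cost $O(\log^2N\cdot\Psi(h))$. The remaining cost is at most a constant times

$$
\frac1h\int e^uf\min\Big\{h,\frac{(g_1+g_2)^2}k\Big\}du\le\frac2{hk}\int e^ufg_1^2\,du+2\int e^ug_2\,du,
$$

where we used $\min(h,g_2^2/k)\le g_2\sqrt{h/k}$ and $f\le\sqrt{hk}$.

Young's convolution inequality gives $\|e^{u/3}g_1\|_{L^3}\lesssim\log N\,\|e^{u/3}f\|_{L^3}$. By Hölder's inequality and (S.9), the first term is $O(\log^2N\cdot\Psi(h))$. By Fubini's theorem and (S.9), the second is $O(\log N\cdot\Psi(h))$. ∎

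*Proof of Lemma S.1(b).* Let $t=\lfloor k/(Kh)\rfloor\ge1$. Fix $a>k/K$ and put $y_\ell=\lambda_{a-\ell h}/\lambda_a\ge1$ for $0\le\ell\le t$. Then

$$
\sum_{\ell<t}\frac{\gamma_{a-\ell h}(h)}{\sqrt{y_\ell}}\le2\sum_{\ell<t}\big(y_\ell^{-1/2}-y_{\ell+1}^{-1/2}\big)\le2 .
$$

At least half of the terms on the left are at most $4/t$. For each such $\ell$, the summand of $\Psi(h)$ with index $a-\ell h$ is at least $\lambda_a\min\{1,ht^2/(16k)\}\ge\lambda_a/(32K)$. Sum over $a$. Each summand of $\Psi(h)$ is used at most $t$ times, so $\sum_{a>k/K}\lambda_a\le64K\Psi(h)$. ∎

### S.3.2 Error Matrix

Fix a source $s$. Put $\Phi=Z_{\mathcal V_s}/\sqrt k$, with columns $\phi_b$, and

$$
Y=\Phi\Lambda^{1/2},\qquad\Delta=E^s/k,\qquad H=W^s/k=YY^\top+\Delta .
$$

Let $(\widehat\lambda_a,\widehat u_a)$ be the eigenpairs of $H$ in decreasing order. Write $\bar\Phi,\bar Y$ for the first $R$ columns. We have $\mathbb E\Phi^\top\Phi=I$ and $\operatorname{Var}(\phi_b^\top\phi_c)\le\mu/k$. With high probability,

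$$
|\mathcal V_s|\le2k,\qquad\|\Delta\|\le\nu,\qquad\|\bar\Phi^\top\bar\Phi-I\|\le1/2.\tag{S.10}
$$

The second bound is the standard norm bound for a symmetric Gaussian matrix, and it fixes $C_1$. The third is (T1) with $b=v=\mu R/k\le\mu/K$. On (S.10),

$$
\widehat\lambda_a\ge\lambda_a/2-\nu\ge0.45\lambda_a>2\nu\qquad(a\le R).\tag{S.11}
$$

The noise can move the eigenvalues by much more than the width of a band, so we first account for this common shift. Let $[x]$ denote $x$ clipped to $[-\nu,\nu]$. Given $\mathcal V_s$, let $\omega$ be the expected empirical distribution of the clipped eigenvalues of $\Delta$. It is symmetric. Define

$$
F(\zeta)=\Big(\int\frac{\omega(dx)}{\zeta-x}\Big)^{-1},\qquad f_\zeta(x)=\frac{F(\zeta)}{\zeta-[x]} .
$$

Symmetry gives $|\zeta/F(\zeta)-1|\le\nu^2/(|\zeta|^2-\nu^2)$, and hence $|F(\zeta)-\zeta|\le\nu$ for $|\zeta|\ge2\nu$. Together with Cauchy's estimate, this gives, for $\operatorname{Re}\zeta>12\nu$,

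$$
|F'(\zeta)-1|\le1/10,\qquad\|f_\zeta-1\|_\infty\le3\nu/|\zeta|,\qquad\operatorname{Lip}(f_\zeta)\le2/|\zeta|.\tag{S.12}
$$

For positive $x\ge18\nu$, let $\widetilde x$ be the real solution of $F(\widetilde x)=x$ in this half-plane. Then $|\widetilde x-x|\le\nu$. If $\nu=0$, then $F(\zeta)=\zeta$ and $f_\zeta=1$.

The law of $\Delta$ is invariant under conjugation by signed permutations, so the conditional mean of $f_\zeta(\Delta)$ is a multiple of the identity. Also $\|f(A)-f(A')\|_F\le\operatorname{Lip}(f)\|A-A'\|_F$ for symmetric matrices. Consequently,

$$
\mathbb E[f_\zeta(\Delta)\mid\mathcal V_s]=I,\qquad f_\zeta(\Delta)\text{ is }k^{-1/2}\text{-Lipschitz},\tag{S.13}
$$

where the Lipschitz bound is in Frobenius norm, as a function of the standardized noise entries.

For $b\le R$, define $\widetilde\phi_b=f_{\widetilde\lambda_b}(\Delta)\phi_b$ and $\xi_b=\Phi^\top\widetilde\phi_b-\mathbf e_b$. By (S.12), (S.13) and (T2), for all $c\le r$,

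$$
\|\widetilde\phi_b-\phi_b\|\le\frac{4\nu}{\lambda_b}\|\phi_b\|,\qquad
\mathbb E\,\xi_b(c)^2\le\frac{\mu+\mathbb E\|\phi_b\|^2\|\phi_c\|^2}{k}\le\frac{3\mu}k.\tag{S.14}
$$

On (S.10), we have $\widetilde\phi_b=\lambda_b(\widetilde\lambda_b-\Delta)^{-1}\phi_b$, which gives the exact identity

$$
(H-\widetilde\lambda_b)\widetilde\phi_b=Y\Lambda^{1/2}\xi_b.\tag{S.15}
$$

### S.3.3 Perturbation across a Cut

Call a cut $j<R$ *good* if $K\rho(\tau_j)^2\le h_0k/100$.

**Lemma S.3.** *For a good cut, there is an event $\mathcal F_j$ contained in (S.10), of probability at least $1-N^{-15}$, such that*

$$
\mathbb E\Big[\mathbf 1_{\mathcal F_j}\sum\lambda_b(\widehat u_a^\top\widetilde\phi_b)^2\Big]\lesssim\frac{K\tau_j\rho(\tau_j)^2}k .
$$

*The sum is over $a\le|\mathcal V_s|$ and $b\le R$ with $\min(a,b)\le j<\max(a,b)$.*

*Proof.* Write $\tau=\tau_j$, $\rho=\rho(\tau)$ and $\eta=K\tau\rho/k$. Since $Kh_0\le k$, we have $\tau/k\le\eta\le\tau/10$. Let $D$ be diagonal with entries $D_b=|\lambda_b-\tau|+\eta$, and let $\Gamma=\Lambda D^{-1}$. Then

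$$
\operatorname{tr}\Gamma\le\rho,\qquad\|\Gamma\|\le\tau/\eta=k/(K\rho).
$$

*Step 1: Weighted concentration.* For each $\zeta$ with $\operatorname{Re}\zeta>12\nu$, possibly depending on $\mathcal V_s$, we claim that with high probability

$$
B(\zeta)=\Gamma^{1/2}\{\Phi^\top f_\zeta(\Delta)\Phi-I\}\Gamma^{1/2}\quad\text{satisfies}\quad\|B(\zeta)\|\le1/10.\tag{S.16}
$$

First apply (T1) to

$$
\Gamma^{1/2}(\Phi^\top\Phi-I)\Gamma^{1/2}=k^{-1}\sum_i(\mathbf 1\{i\in\mathcal V_s\}-p)\Gamma^{1/2}z_iz_i^\top\Gamma^{1/2}.
$$

The summands have norm at most $\mu\rho/k\le\mu/K$, and the variance is at most $\mu\rho\|\Gamma\|/k\le\mu/K$. So this matrix has norm at most $1/20$ with high probability.

Condition on such a $\mathcal V_s$ with $|\mathcal V_s|\le2k$. Then $P=\Phi\Gamma^{1/2}$ satisfies $\|P\|^2\le2k/(K\rho)$ and $\|P\|_F^2\le2\mu\rho$. Consider the real and imaginary parts of $\langle f_\zeta(\Delta)-I,Puv^\top P^\top\rangle$ for real unit vectors $u,v$. By (S.13), (T2) and (T3),

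$$
\mathbb E\big[\|P^\top(f_\zeta(\Delta)-I)P\|\,\big|\,\mathcal V_s\big]\lesssim k^{-1/2}\|P\|\|P\|_F\lesssim\sqrt{\mu/K}.
$$

This norm has Lipschitz constant $k^{-1/2}\|P\|^2\lesssim\sqrt{\mu/K}$. Since $\mu/K=1/(C_0\log N)$, (T2) proves (S.16).

Let $t_\pm$ solve $F(t_\pm)=\tau\pm\eta$, and let $\mathcal Y=\{2^\ell\eta:\ell\ge0\}\cap[\eta,2\tau]$. Define $\mathcal F_j$ by (S.10) and by (S.16) at the $O(\log N)$ points $t_\pm$ and $\widetilde\tau+\mathrm iy$, $y\in\mathcal Y$. We work on this event. With $A(\zeta)=Y^\top(\zeta-\Delta)^{-1}Y$, we have

$$
F(\zeta)\{I-A(\zeta)\}=F(\zeta)I-\Lambda-D^{1/2}B(\zeta)D^{1/2}.\tag{S.17}
$$

*Step 2: Location of the cut.* For real $t>\nu$, the matrices $tI-H$ and $I-A(t)$ have the same number of negative eigenvalues, by Schur complementation. At $t_+$, the form (S.17) is positive definite on the coordinates $b>j$, where $\tau+\eta-\lambda_b=D_b$. At $t_-$, it is negative definite on the coordinates $b\le j$, where $\tau-\eta-\lambda_b=-D_b$. Since $|t_\pm-\widetilde\tau|\le2\eta$,

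$$
\widehat\lambda_j\ge\widetilde\tau-2\eta,\qquad\widehat\lambda_{j+1}\le\widetilde\tau+2\eta.\tag{S.18}
$$

*Step 3: Spectral mass near the cut.* Take $\zeta=\widetilde\tau+\mathrm iy$ with $y\in\mathcal Y$. By (S.12), $|F(\zeta)-\tau-\mathrm iy|\le y/10$, so $|F(\zeta)-\lambda_b|\ge0.6D_b$ for every $b$. Equations (S.16) and (S.17) give

$$
\|D^{1/2}\{I-A(\zeta)\}^{-1}D^{1/2}\|\le2|F(\zeta)|\le7\tau .
$$

The resolvent identity gives $Y^\top(\zeta-H)^{-1}Y=\{I-A(\zeta)\}^{-1}-I$. Taking imaginary parts,

$$
Y^\top\frac{y}{(H-\widetilde\tau)^2+y^2}Y\preceq7\tau D^{-1}.
$$

Put $\psi(x)=\tau/\{(|x|+\eta)(|x|+\tau)\}$. Choosing the element of $\mathcal Y$ nearest to $|x|$ shows that $\psi(x)\lesssim\sum_{y\in\mathcal Y}y/(x^2+y^2)$. Hence

$$
Y^\top\psi(H-\widetilde\tau)Y\preceq C\tau\log N\cdot D^{-1}.\tag{S.19}
$$

*Step 4: Summation.* The indices with $|\lambda_b-\tau|\le10\eta$ satisfy $\sum\lambda_b\le11\eta\rho$. Since $\mathbb E\|\widetilde\phi_b\|^2\le2$, they contribute $O(\eta\rho)=O(K\tau\rho^2/k)$.

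Take any other $b\le R$ and an index $a$ on the opposite side of the cut. Put $x=|\widehat\lambda_a-\widetilde\tau|$. By (S.12), $|\widetilde\lambda_b-\widetilde\tau|\ge\frac{10}{11}|\lambda_b-\tau|\ge9\eta$. With (S.18), this gives

$$
|\widehat\lambda_a-\widetilde\lambda_b|\ge x+|\widetilde\lambda_b-\widetilde\tau|-4\eta\gtrsim x+D_b .
$$

If $b>j$, then $D_b\le2\tau$. If $b\le j$, then $-\nu\le\widehat\lambda_a\le\widetilde\tau+2\eta$, so $x\le2\tau$. In both cases $D_b(x+\tau)\le3\tau(x+D_b)$, and therefore $(x+D_b)^{-2}\le3\psi(x)/D_b$. By (S.15) and (S.19), column $b$ contributes at most

$$
C\,\Gamma(b,b)\sum_a\psi(\widehat\lambda_a-\widetilde\tau)(\widehat u_a^\top Y\Lambda^{1/2}\xi_b)^2\lesssim\tau\log N\cdot\Gamma(b,b)\,\xi_b^\top\Gamma\xi_b .
$$

By (S.14), the sum over $b$ has expectation $O(\tau\mu\log N\,\rho^2/k)$. ∎

### S.3.4 Proof of Proposition S.2

Let $\mathcal E_s$ be the intersection of (S.10) with the events $\mathcal F_j$ for all good cuts. By (S.11), Step I keeps the first $R$ columns. Put

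$$
\mathsf t=\sum_{b>R}\lambda_b\|\phi_b\|^2,\qquad\mathsf v=\nu^2\sum_{a\le R}\lambda_a^{-1},
$$

so that $\mathbb E\mathsf t+\mathsf v\le\mathcal B$. Let $\kappa_a$ be the eigenvalues of $YY^\top$ in decreasing order. The matrix $YY^\top-\bar Y\bar Y^\top$ is positive semi-definite with trace $\mathsf t$. By (S.10) and monotonicity of eigenvalues,

$$
\sum_{a\le R}(\kappa_a-2\lambda_a)_++\sum_{a>R}\kappa_a\le\mathsf t.\tag{S.20}
$$

A retained eigenvalue satisfies $\widehat\lambda_a\le2\kappa_a$. The retained columns beyond $R$ therefore contribute at most $2\mathsf t$ to $k^{-1}\sum_i\|\delta_{si}\|^2$.

For a band $I$, let $\widehat U_I$, $\widehat\Lambda_I$ and $Y_I$ contain the corresponding eigenvectors, eigenvalues and columns of $Y$. Put $\widehat\Pi_I=\widehat U_I\widehat U_I^\top$. Choose the block of $O_s$ on $I$ to attain $\operatorname{dist}(\widehat U_I\widehat\Lambda_I^{1/2},Y_I)$. If $\Pi_I$ is the coordinate projection on $I$, this distance is at most

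$$
\operatorname{dist}(\widehat U_I\widehat\Lambda_I^{1/2},\widehat\Pi_IY)+\|\widehat\Pi_IY-Y\Pi_I\|_F.\tag{S.21}
$$

Let $S=\widehat U_I^\top YY^\top\widehat U_I=\widehat\Lambda_I-\widehat U_I^\top\Delta\widehat U_I$. Apply $(\sqrt x-\sqrt y)^2\le(x-y)^2/x$ in the eigenbases of $\widehat\Lambda_I$ and $S$. The square of the first term in (S.21) is at most

$$
\|\widehat\Lambda_I^{1/2}-S^{1/2}\|_F^2\le\|\widehat\Lambda_I^{-1/2}(\widehat\Lambda_I-S)\|_F^2\le\nu^2\sum_{a\in I}\widehat\lambda_a^{-1}.
$$

By (S.11), these terms sum to $O(\mathsf v)$.

The square of the second term is $\sum\lambda_b(\widehat u_a^\top\phi_b)^2$ over the pairs with exactly one index in $I$. Each pair occurs for at most two bands. There are three kinds of pairs.

*Pairs with $b>R$.* They contribute at most $\mathsf t$.

*Pairs with $a>R$.* Let $\widehat P$ project onto the first $R$ eigenvectors of $H$, and let $P$ project onto the range of $\bar Y$. These pairs contribute at most $x^2$, where $x=\|(I-\widehat P)Y\|_F$. Both projections have rank $R$, and $\operatorname{tr}(\widehat PH)\ge\operatorname{tr}(PH)$. Hence

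$$
x^2\le\mathsf t+\nu\|\widehat P-P\|_*\le\mathsf t+2\nu\|(I-\widehat P)\bar Y\bar Y^+\|_*\le\mathsf t+2x\sqrt{2\mathsf v},
$$

where $\bar Y^+$ is the pseudo-inverse. Thus $x^2\lesssim\mathsf t+\mathsf v$.

*Pairs with $a,b\le R$ in different bands.* Let $I$ be the band containing $\max(a,b)$, and assign the pair to the cut $j$ just before $I$.

For good cuts, replace $\phi_b$ by $\widetilde\phi_b$ and apply Lemma S.3. Each pair is assigned only once, so by (S.14) the total cost of the replacement is $O(\mathsf v)$.

For a cut that is not good, the assigned pairs contribute at most

$$
\|\widehat\Pi_IY\|_F^2+\|Y_I\|_F^2\le\sum_{a\in I}(\kappa_a+2\nu+2\lambda_a).
$$

Here $\nu\le\lambda_a\le\tau_j$. By (S.20), all such cuts together contribute $\mathsf t+O(\sum_jh_0\tau_j)$, where the sum is over these cuts. They satisfy $h_0\le100K\rho(\tau_j)^2/k$.

Thus every cut, good or not, costs $O(K\tau_j\min\{h_0,\rho(\tau_j)^2/k\})$ in expectation. Adding the contributions gives $\mathbb E[\mathbf 1_{\mathcal E_s}\sum_i\|\delta_{si}\|^2]\lesssim k\mathcal B$. ∎
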